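\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{The complexity of near optimal values for stochastic differential systems with multi-time and path-dependent cost functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We ask how many evaluations of a Lipschitz path functional a randomized algorithm needs in order to approximate, within $\eps$, the optimal value of a known controlled diffusion with bounded Lipschitz coefficients. When there is no running cost, we find the exact order of the logarithm of this number in three cases. It is $\log^2(1/\eps)/\log\log(1/\eps)$ if the control shifts the driving noise by a bounded Lipschitz drift. It is $1/\eps$ if the control moves the drift out of the range of an uncontrolled diffusion matrix of locally constant rank. It is $1/\eps^2$ if the control changes the covariance. In each case the control must have the stated effect at the initial state. The upper bounds in the first two cases assume a drift which is affine in the control, with a $C_b^2$ coefficient. In the third case, for costs observed at $n$ equally spaced times, the exact order is $n\log(1+1/(n\eps^2))$, uniformly for large $n$ and small $\eps$. In particular, no algorithm with polynomially many evaluations exists even for $dX=u\,dt+dW$, $|u|\le1$, on the real line.

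\section{Introduction}

Consider a factory which faces a random demand rate $y(\cdot)$ and chooses a bounded production rate $u(\cdot)$. Its inventory is
$$
X(t)=X(0)+\int_0^t[u(s)-y(s)]ds .
$$
Charges are often computed from the inventory at several dates. Starting from this model, Yang \cite{Y} studied a general controlled diffusion with a multi-time cost $\Psi(X(t_1),\dots,X(t_n))$. In the last section of that paper he considered
\begin{equation}\label{intro}
\inf_{u(\cdot)}E\Big[\int_0^Tf(X(t),u(t))dt+\Phi(X)\Big],
\end{equation}
where $\Phi$ is only Lipschitz for the supremum norm on paths. He proposed to approximate this value through smoothed multi-time problems.

In this paper we ask how expensive an approximation of (\ref{intro}) must be, whatever method is used. We count only the evaluations of $\Phi$, and we write $N(\eps)$ for the number needed to reach mean error $\eps$. Without control, Monte Carlo gives $N(\eps)=O(\eps^{-2})$. With control and $f=0$, under the assumptions listed in the abstract and stated precisely in Theorem \ref{main}, the answer is as follows.
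\begin{center}
\begin{tabular}{lll}
the control acts on & model & order of $\log N(\eps)$\\ \hline
the drift, along the noise & $dX=u\,dt+dW$ & $\log^2(1/\eps)/\log\log(1/\eps)$\\
the drift, across the noise & production planning & $1/\eps$\\
the covariance & $dX=u\,dW$ & $1/\eps^2$
\end{tabular}
\end{center}
All three lower bounds are obtained with multi-time costs, and they also bound the running time from below. The upper bounds allow a running cost. They concern evaluations only.

Let us compare this with earlier work. Creutzig, Dereich, M\"uller-Gronbach and Ritter \cite{CDMR} determined the complexity of integrating Lipschitz path functionals, which is the uncontrolled problem. Dolinsky \cite{D} and Tan \cite{T} proved polynomial rates for time discretizations of path-dependent control problems. Those schemes still require conditional expectations over the whole history. For discrete time Markov decision problems we refer to \cite{CT,R,KMN} and to the recent preprint \cite{B}. The lower bounds in that literature grow with the dimension or the horizon, and range over a class of transition laws. Here the system, its dimension and its horizon are fixed, and the system is known.

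The closest positive results concern multilevel Picard methods \cite{EHJK}. Hutzenthaler, Jentzen and Kruse \cite{HJK} showed that a class of semilinear heat equations with gradient-dependent Lipschitz nonlinearity can be solved at a cost polynomial in the dimension and in $1/\eps$. This suggests that drift control with a path-dependent cost might also have polynomial complexity. The first line of the table shows that it does not.

That lower bound is the main point of the paper. A controller who can slightly bias each of many coins gains an amount governed by the $\ell^1$ norm of their influences on the payoff. We construct two random payoffs whose influences have very different $\ell^1$ norms, but whose values at a few points have exactly the same law. We then iterate the construction over many short periods. Matching moments to hide an $\ell^1$ norm is an idea of Lepski, Nemirovski and Spokoiny \cite{LNS}, and the iteration is a composition of bounded indistinguishability in the sense of \cite{BIVW}. The other two lower bounds make the controller write a long message into the path at many scales, in the spirit of the singular parabolic measures of Fabes and Kenig \cite{FK}. The upper bounds for drift control use multilevel Monte Carlo \cite{G} recursively, as in \cite{EHJK,SW}. To obtain $1/\eps$ without a logarithmic loss, we show that controls in any compact convex set can be tracked causally with a bounded number of bits per step on average.

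Section 2 contains the problem, the main theorem and examples. The lower bounds are proved in Sections 3 and 4. Section 5 gives the upper bounds for drift control, and Section 6 gives the upper bound for a general system.

\section{The optimal control problem}

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ with augmented natural filtration $\{\mathcal F_t\}$. A control is a progressively measurable process with values in a compact set $U\subset\R^l$. The state in $\R^m$ solves
\begin{equation}\label{sde}
dX(t)=b(X(t),u(t))dt+\sigma(X(t),u(t))dW(t),\qquad X(0)=x_0,
\end{equation}
and we set
$$
J(u;\Phi)=E\Big[\int_0^1f(X(t),u(t))dt+\Phi(X)\Big],\qquad V(\Phi)=\inf_uJ(u;\Phi).
$$

\begin{assumption}\label{a1}
The functions $b,\sigma,f$ are bounded and continuous, and Lipschitz in $x$ uniformly in $u$.
\end{assumption}

\begin{assumption}\label{a2}
We have $b(x,u)=b_0(x)+b_1(x)u$ and $f(x,u)=f_0(x)+f_1(x)\cdot u$, with $b_1,f_1\in C^2_b$.
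\end{assumption}

Assumption \ref{a1} holds throughout. Assumption \ref{a2} is used only in Section 5. Since $U$ need not be convex, it covers, after a change of the control variable, smooth systems with finitely many control values or with polynomial dependence on the control.

Let $\mathcal C_\infty$ be the set of $1$-Lipschitz functionals on $C([0,1];\R^m)$. Let $\mathcal C_n\subset\mathcal C_\infty$ consist of the multi-time costs $\Psi(x(1/n),\dots,x(1))$, where $\Psi$ is $1$-Lipschitz for the norm $\max_i|x_i|$.

An \emph{algorithm with $N$ evaluations} knows $b,\sigma,f,U,x_0$ and has a random seed. It chooses at most $N$ paths adaptively, receives the exact value of $\Phi$ at each of them, and returns a number $A(\Phi)$. Arbitrary measurable operations are allowed. Let $N_n(\eps)$ be the least $N$ for which some algorithm satisfies
$$
E|A(\Phi)-V(\Phi)|\le\eps\qquad\text{for all }\Phi\in\mathcal C_n,
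$$
and put $N(\eps)=N_\infty(\eps)$.

We distinguish three cases. In each, $u_0,u_1$ are some points of $U$.
\begin{itemize}
\item[(A)] $\sigma=\sigma(x)$, and $b(x,u)=b(x,u_0)+\sigma(x)\vartheta(x,u)$, where $\vartheta$ is bounded, Borel, and Lipschitz in $x$ uniformly in $u$. Moreover $b(x_0,u_1)\ne b(x_0,u_0)$.
\item[(B)] $\sigma=\sigma(x)$ has constant rank near $x_0$, and $b(x_0,u_1)-b(x_0,u_0)\notin\operatorname{Range}\sigma(x_0)$.
\item[(C)] $\sigma\sigma^\T(x_0,u_1)\ne\sigma\sigma^\T(x_0,u_0)$.
\end{itemize}
If $b$ and $\sigma$ do not depend on $x$ and $\sigma$ is symmetric and nonnegative, then every system on which the control has an effect belongs to exactly one of these cases.

The constants $c,C>0$ depend only on the system and may change from line to line. We write $\asymp$ for two-sided bounds with such constants.

\begin{theorem}\label{main}
Let Assumption \ref{a1} hold, let $f=0$, and let $\eps$ be small enough.
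\begin{itemize}
\item[(i)] In case (A), under Assumption \ref{a2}, $\displaystyle\log N(\eps)\asymp\frac{\log^2(1/\eps)}{\log\log(1/\eps)}$.
\item[(ii)] In case (B), under Assumption \ref{a2}, $\log N(\eps)\asymp1/\eps$.
\item[(iii)] In case (C), $\log N(\eps)\asymp1/\eps^2$. There is also an $n_0$ such that, uniformly in $n\ge n_0$,
$$
\log N_n(\eps)\asymp n\log\Big(1+\frac1{n\eps^2}\Big).
$$
\end{itemize}
The lower bounds do not need Assumption \ref{a2}. The upper bounds do not need $f=0$.
\end{theorem}

\begin{example}\label{ex1}
Let $dX=u\,dt+dW$ in $\R$, with $x_0=0$, $U=[-1,1]$ and $f=0$. This is case (A). The value is $Y(0)$, where
$$
Y(t)=\Phi(W)-\int_t^1|Z(s)|ds-\int_t^1Z(s)dW(s).
$$
Thus no Monte Carlo method solves this scalar backward equation at polynomial cost for all $\Phi\in\mathcal C_\infty$.
\end{example}

\begin{example}
In the production planning model, let $y$ be a Brownian motion with constant drift, let $U$ be an interval, and let the cost depend on inventory and demand. Put $Q(t)=\int_0^tu(s)ds$. The map $(Q,y)\mapsto(X,y)$ is a bi-Lipschitz bijection of path space, and $(Q,y)$ is a system in case (B).
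\end{example}

\begin{example}
Let $dX=u\,dW$ in $\R$, with $U=[1,2]$ and $f=0$. This is case (C), and $-V(-\Phi)$ is the $G$-expectation of $\Phi$.
\end{example}

\begin{remark}
The lower bounds cannot hold for every running cost. Add $f=u^2/2$ in Example \ref{ex1}. Truncating an unbounded control to $[-1,1]$ changes $\Phi$ by at most $\int(|u|-1)^+dt$ and saves at least as much running cost. Hence $V(\Phi)=-\log Ee^{-\Phi(W)}$ by the formula of Bou\'e and Dupuis \cite{BD}, and plain Monte Carlo applies.
\end{remark}

We recall some standard facts. Write $E^{y,u}$ for expectation when the initial state is $y$ and the control is $u$, and $E^y$ when $u\equiv u_0$. If $G$ is $L$-Lipschitz on paths, then $E^{y,u}G$ is $CL$-Lipschitz in $y$, uniformly in $u$. The dynamic programming principle holds for such costs; see \cite{ET}. If $\sigma=\sigma(x)$, then under every control
\begin{equation}\label{euler}
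X(t)-X(s)=\sigma(X(s))(W(t)-W(s))+R_{s,t},\qquad E[|R_{s,t}|^2|\mathcal F_s]\le C(t-s)^2 .
\end{equation}
In case (A), every bounded Borel functional $G$ of the path on $[0,t]$ satisfies
\begin{equation}\label{gir}
|E^{y,u}G-E^yG|\le C\sqrt t\,(E^yG^2)^{1/2}.
\end{equation}
Indeed, Girsanov's theorem gives a measure $Q$ on $\mathcal F_t$ under which $X$ has the law of the system with control $u_0$, and $E_Q(dP/dQ-1)^2\le e^{Ct}-1$. The same estimate holds on $[s,s+t]$ conditionally on $\mathcal F_s$.

\section{Necessary evaluations for control along the noise}

\begin{theorem}\label{lowA}
In case (A) with $f=0$, we have $\log N(\eps)\ge c\log^2(1/\eps)/\log\log(1/\eps)$ for small $\eps$.
\end{theorem}

In this section $k$ is a large integer and
\begin{equation}\label{par}
n=k^{16k},\qquad q=n^{1/8},\qquad \tau=k^{-3},\qquad\delta=\tau/n,\qquad\lambda=k^{-2}.
\end{equation}
We use $k$ periods of length $\tau$, each divided into $n$ steps of length $\delta$. The cost will be chosen at random, independently of $W$, and $\EE$ denotes the average over this choice.

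\begin{lemma}\label{mom}
There are symmetric probability measures $\mu_+,\mu_-$ on $[-\pi,\pi]$ which give the same integral to every trigonometric polynomial of degree at most $q$, and which satisfy
$$
\int\cos z\,d\mu_+\ge1-\frac1n,\qquad\int|\sin z|\,d\mu_+\ge\frac1{4\sqrt n},\qquad\int|\sin z|\,d\mu_-\le\frac{2q}n .
$$
\end{lemma}

\noindent\textbf{Proof}: Put $z_0=n^{-1/2}$, $I=[1/(2q),\pi]$ and $w(z)=1-\cos z$. Let $S$ be an even trigonometric polynomial of degree at most $q$. Bernstein's inequality $\|S'\|_\infty\le q\|S\|_\infty$ gives $\|S\|_\infty\le2\max_I|S|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $I$, of total variation at most $2$, with $S(z_0)=\int S\,d\nu$ for all such $S$.

Consider the measures
$$
\frac12\Big(\delta_{z_0}+\frac{w(z_0)}{w}\nu^-\Big)\qquad\text{and}\qquad\frac12\,\frac{w(z_0)}{w}\nu^+ ,
$$
where $\delta_{z_0}$ is the Dirac mass. Their masses are below $1$, since $w(z_0)/w\le Cq^2/n$ on $I$. Add an atom at $0$ to make each a probability measure, and symmetrize. This defines $\mu_+$ and $\mu_-$ respectively.

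An even trigonometric polynomial of degree at most $q$ is a constant plus $wS$, with $S$ as above. Its two integrals therefore agree. Odd polynomials integrate to zero. The three inequalities follow from $w(z_0)\le1/(2n)$, from $\sin z_0\ge z_0/2$, and from $|\sin z|/w(z)=\cot(z/2)\le4q$ on $I$. $\quad\Box$

\medskip
Let $e$ be the unit vector in the direction of $b(x_0,u_1)-b(x_0,u_0)$. On a small closed ball $O$ centered at $x_0$,
\begin{equation}\label{nondeg}
e\cdot\sigma(y)\vartheta(y,u_1)\ge c,\qquad|\sigma(y)^\T e|\ge c .
\end{equation}
Compose $b,\sigma,\vartheta$ with the projection onto $O$, so that (\ref{nondeg}) holds for all $y$. We work with this modified system until the last step of the proof.

For a path $X$ on $[0,\tau]$, define the increments $D_s=e\cdot(X(s\delta)-X((s-1)\delta))$, $1\le s\le n$, and put
$$
\xi_s=\operatorname{sign}D_s\in\{-1,1\},\qquad\xi=(\xi_1,\dots,\xi_n),\qquad\chi=\min\{1,\,n^6\min_s|D_s|\}.
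$$
We need three estimates. Under every control and from every initial state,
\begin{equation}\label{coin}
|E[\xi_s|\mathcal F_{(s-1)\delta}]|\le C\delta^{1/4},\qquad P(\chi<1)\le C/n .
\end{equation}
Also, the means $p_i(y)=E^{y,u_i}\xi_1$ under the two constant controls satisfy
\begin{equation}\label{gap}
p_1(y)-p_0(y)\ge c\sqrt\delta .
\end{equation}

To prove these, apply (\ref{euler}) on step $s$ and compare both terms with $\delta^{3/4}$. Outside an event of conditional probability $C\delta^{1/4}$, the sign $\xi_s$ is that of the Gaussian term. This gives the first estimate.

For the second, apply (\ref{euler}) only on the last $n^{-8}$ time units of the step, as in \cite{FP}. The remainder exceeds $n^{-6}$ with probability at most $Cn^{-4}$. The Gaussian term has conditional standard deviation at least $cn^{-4}$. Thus $P(|D_s|\le n^{-6})\le Cn^{-2}$, and we sum over $s$.

Finally, $p_1(y)-p_0(y)=E^y[\xi_1(L-1)]$, where $L$ is the Girsanov density on $[0,\delta]$. We have $L-1=\vartheta(y,u_1)\cdot W(\delta)+O(\delta)$ in $L^2$. Replacing $\xi_1$ by the sign of $e\cdot\sigma(y)W(\delta)$ gives
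$$
p_1(y)-p_0(y)=\sqrt{\frac{2\delta}\pi}\;\frac{e\cdot\sigma(y)\vartheta(y,u_1)}{|\sigma(y)^\T e|}+O(\delta^{5/8}),
$$
which proves (\ref{gap}).

Let $\theta$ be uniform on $[0,2\pi]$, and let $Z=(Z_1,\dots,Z_n)$ have law $\mu_\pm^{\otimes n}$, independently of $\theta$. Define
$$
v_\pm(y)=\EE\sup_uE^{y,u}[\chi\cos(\theta+Z\cdot\xi)],\qquad\bar v=\frac{v_++v_-}2,\qquad\Delta=\frac{v_+-v_-}2 .
$$

\begin{lemma}\label{period}
The functions $v_\pm$ are bounded by $1$ and $Cn^6$-Lipschitz, and $\Delta\ge\lambda$ everywhere.
\end{lemma}

\noindent\textbf{Proof}: The functional $\chi$ is $2n^6$-Lipschitz. If two paths at distance $r$ have different sign vectors, then $\chi\le2n^6r$ at both. Hence $\chi\cos(\theta+Z\cdot\xi)$ is $Cn^6$-Lipschitz, and the first assertion follows. By (\ref{coin}), dropping $\chi$ changes $v_\pm$ by at most $C/n$. Put $\Theta_s=\theta+\sum_{r\le s}Z_r\xi_r$.

We have $e^{i\Theta_s}=e^{i\Theta_{s-1}}(\cos Z_s+i\xi_s\sin Z_s)$. By (\ref{coin}) and induction, every control satisfies
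$$
E\cos\Theta_n\le\cos\theta\prod_s\cos Z_s+C\delta^{1/4}\sum_s|\sin Z_s|.
$$
The first term has average zero. Lemma \ref{mom} gives $v_-\le C\delta^{1/4}q+C/n\le Cn^{-1/8}$.

For $v_+$, let $a_s=-\sin\Theta_{s-1}\sin Z_s$. On step $s$ use $u_1$ if $a_s>0$, and use $u_0$ otherwise. Then
$$
\cos\Theta_s=\cos\Theta_{s-1}\cos Z_s+a_s\xi_s .
$$
The variable $Z_s$ is symmetric and independent of $\Theta_{s-1}$ and $X((s-1)\delta)$. So $a_s\,p_0(X((s-1)\delta))$ has mean zero, and (\ref{gap}) gives
$$
\EE E[a_s\xi_s]\ge c\sqrt\delta\;\EE E\,a_s^+\ge c\sqrt{\delta/n}\;\EE E|\sin\Theta_{s-1}|.
$$
Apply (\ref{gir}) for each fixed $(\theta,Z)$. Under the control $u_0$ the averaged law of $\Theta_{s-1}$ is uniform modulo $2\pi$, so $\EE E|\sin\Theta_{s-1}|\ge2/\pi-C\sqrt\tau\ge1/2$. With $\gamma=\int\cos z\,d\mu_+\ge1-1/n$, we obtain
$$
\EE E\cos\Theta_s\ge\gamma\,\EE E\cos\Theta_{s-1}+c\sqrt{\delta/n}.
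$$
Since $\EE\cos\Theta_0=0$, it follows that $v_+\ge c\sqrt\tau-C/n$. As $\sqrt\tau=k^{-3/2}$, we get $\Delta\ge k^{-2}$ for large $k$. $\quad\Box$

\medskip
The next lemma says that the controller cannot exploit independent noise in the payoff, even when he knows it.

\begin{lemma}\label{noise}
Let $\zeta_a$, $a\in\{-1,1\}^n$, be independent random functionals of the path on $[0,\tau]$. Suppose that $|\zeta_a|\le6$ and that $\EE\zeta_a(X)=0$ for each fixed path $X$. Then, for every $y$,
$$
\EE\sup_u|E^{y,u}\zeta_{\xi}(X)|\le Cn^{-1/4}.
$$
\end{lemma}

\noindent\textbf{Proof}: Let $M$ be the expectation of $\zeta_\xi(X)$ when the path is given up to time $\tau-\sqrt n\,\delta$ and is continued with the control $u_0$. For a given past, each pattern $a'$ of the last $\sqrt n$ signs has probability $p_{a'}\le(3/4)^{\sqrt n}$, by (\ref{coin}). Thus $M$ is a sum of independent centered variables bounded by $6p_{a'}$, and $\EE M^2\le36(3/4)^{\sqrt n}$.

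Use (\ref{gir}) conditionally on the last $\sqrt n$ steps, and then on the earlier steps. For every control,
$$
|E^{y,u}\zeta_\xi(X)|\le C(\sqrt n\,\delta)^{1/2}+C(E^yM^2)^{1/2}.
$$
The right side does not depend on $u$, and averaging it proves the lemma. $\quad\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lowA}}. \emph{Step 1: random labels.} Take a rooted tree of height $k$ in which each inner node $w$ has children $wa$, $a\in\{-1,1\}^n$. Leaves have height $0$. Each node receives a label $g_w=\pm1$, starting from a given label at the root. At an inner node, draw a fresh uniform $\theta_w$ and a fresh $Z_w$ with law $\mu_{g_w}^{\otimes n}$. Then label its children independently, with
$$
\EE[g_{wa}\,|\,\theta_w,Z_w]=\cos(\theta_w+Z_w\cdot a).
$$

We claim that if $w$ has height $h$, then the joint law of the labels of any set of fewer than $q^h$ leaves below $w$ does not depend on $g_w$. For $h=0$ the set is empty. For $h\ge1$, call a child heavy if at least $q^{h-1}$ of the chosen leaves lie below it. There are fewer than $q$ heavy children. The subtrees are independent given the labels of the children, and by induction only the labels of the heavy children matter. The probability that heavy children $wa^j$ receive prescribed labels $s_j$ is
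$$
\EE\prod_j\frac{1+s_j\cos(\theta_w+Z_w\cdot a^j)}2 .
$$
The product has trigonometric degree at most $q$ in each coordinate of $Z_w$. Lemma \ref{mom} proves the claim.

\emph{Step 2: the cost.} For a node $w$ of height $h$ we define a functional $G_w$ of paths on $[0,h\tau]$. At a leaf put $G_w=g_w$. For $h\ge1$ put
\begin{equation}\label{rec}
G_w(X)=\frac\lambda{\Delta(X(0))}\Big[\chi\,G_{w\xi}(X(\tau+\cdot))-\lambda^{h-1}\bar v(X(0))\Big],
\end{equation}
where $\chi$ and $\xi$ are read from $[0,\tau]$. Since $0<\lambda/\Delta\le1$, we have $|G_w|\le1+\sum_{j\ge0}\lambda^j\le3$.

By Lemma \ref{period} and the first lines of its proof, each level increases the Lipschitz constant by at most $Cn^6/\lambda$. So the functional $G$ at the root is $n^7$-Lipschitz, and
$$
\Phi=-n^{-7}G\in\mathcal C_\infty .
$$
It depends on the path at $kn+1$ times. Its value at a given path is a known function of that path and of the label of one leaf.

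\emph{Step 3: the value depends on the root label.} Let $V_w(y)=\sup_uE^{y,u}G_w$. We show that, for a node of height $h$ and all $y$,
\begin{equation}\label{ind}
\big|\EE[V_w(y)|g_w]-\lambda^hg_w\big|\le C_0hn^{-1/4},
\end{equation}
where $C_0$ is the constant of Lemma \ref{noise}. This is clear for $h=0$. For $h\ge1$, dynamic programming gives
$$
V_w(y)=\frac\lambda{\Delta(y)}\Big[\sup_uE^{y,u}[\chi V_{w\xi}(X(\tau))]-\lambda^{h-1}\bar v(y)\Big].
$$
Condition on $(g_w,\theta_w,Z_w)$. The functions $V_{wa}$ are then independent. By induction, their means $\bar V_a$ are uniformly within $C_0(h-1)n^{-1/4}$ of $\lambda^{h-1}\cos(\theta_w+Z_w\cdot a)$.

Apply Lemma \ref{noise} to $\zeta_a(X)=\chi\,(V_{wa}-\bar V_a)(X(\tau))$, and then average over $(\theta_w,Z_w)$. The mean of the supremum is within $C_0hn^{-1/4}$ of $\lambda^{h-1}v_{g_w}(y)$. Since $v_{g_w}-\bar v=g_w\Delta$, this proves (\ref{ind}).

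\emph{Step 4: conclusion.} Under any control, the original and the modified systems agree until they leave $O$. They leave it before time $k\tau=k^{-2}$ with probability at most $Ce^{-ck^2}$. Thus, for the original system, the averages of $V(\Phi)$ under the two root labels differ by at least
$$
n^{-7}\big(2\lambda^k-2C_0kn^{-1/4}-Ce^{-ck^2}\big)>2n^{-8},
$$
because $\lambda^k=k^{-2k}=n^{-1/8}$.

Consider an algorithm with fewer than $q^k$ evaluations. For a fixed seed it is a decision tree which reads fewer than $q^k$ leaf labels. By Step 1, each branch has the same probability under both root labels. So the output has the same law under both, and the mean error cannot always be at most $n^{-8}$.

Hence $N(\eps)\ge q^k=k^{2k^2}$ whenever $k^{128k}\le1/\eps$. The largest such $k$ satisfies $k\log k\asymp\log(1/\eps)$ and $k\asymp\log(1/\eps)/\log\log(1/\eps)$. $\quad\Box$

\section{Necessary evaluations for the other systems}

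Put $\alpha=1$ in case (B) and $\alpha=2$ in case (C).

\begin{theorem}\label{lowBC}
In cases (B) and (C) with $f=0$, there are $n_0,\eps_0$ such that
$$
\log N_n(\eps)\ge c\,n\log\Big(1+\frac1{n\eps^\alpha}\Big),\qquad n\ge n_0,\quad\eps\le\eps_0 .
$$
Consequently $\log N(\eps)\ge c\,\eps^{-\alpha}$.
\end{theorem}

Let $\mathcal L_i$ be the generator of (\ref{sde}) under the constant control $u_i$, $i=0,1$.

\begin{lemma}\label{wave}
There is a closed ball $O$ centered at $x_0$ with the following property. For every small $\delta>0$ there is a random smooth function $\phi:\R^m\to\R$, with the same law as $-\phi$, such that:
\begin{itemize}
\item[(a)] $|D^j\phi|\le C_j\delta^{-j/\alpha}$ for $j\ge0$;
\item[(b)] $\EE|\delta(\mathcal L_1-\mathcal L_0)\phi(y)|\ge c$ for $y\in O$;
\item[(c)] for every realization of $\phi$, every control, and $\psi\in\{\phi,\delta\mathcal L_0\phi,\delta\mathcal L_1\phi\}$,
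$$
E|\psi(X(t))-\psi(X(s))|\le C\sqrt{(t-s)/\delta},\qquad0\le t-s\le\delta .
$$
\end{itemize}
\end{lemma}

\noindent\textbf{Proof}: In case (C), choose a unit vector $e$ and the ball $O$ so that $|\sigma(y,u_1)^\T e|^2-|\sigma(y,u_0)^\T e|^2$ does not vanish on $O$. Take $\phi(x)=\cos(e\cdot x/\sqrt\delta+\theta)$ with $\theta$ uniform. Properties (a) and (b) follow by differentiation. The three functions in (c) are $C/\sqrt\delta$-Lipschitz, which gives (c).

In case (B), let $\beta(y)=b(y,u_1)-b(y,u_0)$. The projection onto $\ker\sigma(z)^\T$ is continuous near $x_0$. So for $z$ in a small ball $O$ there is a unit vector $e_z$ with $\sigma(z)^\T e_z=0$ and $e_z\cdot\beta(z)\ge c$. Let $z$ run over a maximal $\sqrt\delta$-separated subset of $O$. Let $\varphi$ be smooth, equal to $1$ near the closed unit ball, and supported in the ball of radius $2$. With independent uniform phases, put
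$$
\phi=\sum_z\phi_z,\qquad\phi_z(x)=\varphi\Big(\frac{x-z}{\sqrt\delta}\Big)\cos\Big(\frac{e_z\cdot x}\delta+\theta_z\Big).
$$
The supports have bounded overlap, which gives (a).

For $y\in O$, the quantity $\delta(\mathcal L_1-\mathcal L_0)\phi(y)=\delta\,\beta(y)\cdot D\phi(y)$ is a sum of independent centered terms. One of them has $|y-z|\le\sqrt\delta$ and equals $-(e_z\cdot\beta(y))\sin(e_z\cdot y/\delta+\theta_z)$. Jensen's inequality gives (b).

For (c), use the variables $p=(x-z)/\sqrt\delta$ and $r=e_z\cdot x/\delta$, and write $\phi_z=F(p,r)$. The vector $\varsigma=\sigma(x)^\T e_z/\sqrt\delta$ is a $C$-Lipschitz function of $p$ which vanishes at $p=0$. With $b=b(x,u_i)$,
$$
\delta\mathcal L_i\phi_z=\sqrt\delta\,b\cdot F_p+(e_z\cdot b)F_r+\tfrac12\operatorname{tr}(\sigma\sigma^\T F_{pp})+(\sigma\varsigma)\cdot F_{pr}+\tfrac12|\varsigma|^2F_{rr}.
$$
Thus $\phi_z$ and $\delta\mathcal L_i\phi_z$ are $C$-Lipschitz in $(p,r)$ and vanish for $|p|\ge2$. Only boundedly many $z$ lie within $2\sqrt\delta$ of $X(s)$ or $X(t)$. For each of them, (\ref{euler}) gives
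$$
|e_z\cdot(X(t)-X(s))|\le C\big(\sqrt\delta+|X(t)-X(s)|\big)|W(t)-W(s)|+|R_{s,t}|.
$$
The right side does not depend on $z$ and has expectation at most $C\sqrt{\delta(t-s)}$. Also $E|X(t)-X(s)|\le C\sqrt{t-s}$. This proves (c). $\quad\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lowBC}}. Choose $t_*\in(0,1]$ such that $P(X(t)\in O)\ge1/2$ for all $t\le t_*$ and all controls. The constants $\eta\in(0,1/2)$ and $K_0\ge1$ will be fixed below. Put $r=(K_0\eps)^\alpha$. Let $\delta_0$ be the least multiple of $1/n$ which is at least $r$, and let $\delta_j=\eta^{2j}\delta_0$.

Consider the pairs $(t,j)$, where $t\le t_*$ is a positive multiple of $\delta_0$, $j\ge0$ and $\delta_j\ge r$. Treating $nr\le1$ and $nr>1$ separately, we see that for large $n$ and small $\eps$ their number $M$ satisfies
\begin{equation}\label{count}
M\ge c\,n\log\Big(1+\frac1{nr}\Big)\ge cK_0^{-\alpha}\,n\log\Big(1+\frac1{n\eps^\alpha}\Big).
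\end{equation}
Attach to each pair an independent function $\phi_{t,j}$ from Lemma \ref{wave} with $\delta=\delta_j$, and the time window
$$
[s,s')=[t-\eta\delta_j,\ t-\eta^3\delta_j).
$$
These windows are disjoint. On each window use the value $u_i$ which maximizes $\mathcal L_i\phi_{t,j}(X(s))$. Use $u_0$ at all other times.

The function $\phi=\phi_{t,j}$ is independent of $X(s)$. By symmetry, $\phi(X(s))$ and $\mathcal L_i\phi(X(s))$ have mean zero. It\^o's formula on the window, together with (b) and (c), gives
\begin{align*}
\EE E\phi(X(t))&\ge(\eta-\eta^3)\,\EE E\max_i\delta_j\mathcal L_i\phi(X(s))-C\eta^{3/2}\\
&=\tfrac12(\eta-\eta^3)\,\EE E|\delta_j(\mathcal L_1-\mathcal L_0)\phi(X(s))|-C\eta^{3/2}\ \ge\ c\eta-C\eta^{3/2}.
\end{align*}
Fix $\eta$ so that the last expression is a positive number $2\kappa$.

The functional $S(x)=M^{-1}\sum_{(t,j)}\phi_{t,j}(x(t))$ is bounded by $C$ and is $C_1/(K_0\eps)$-Lipschitz. Hence
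$$
\Phi=-\frac{K_0\eps}{C_1}(S-\kappa)^+\in\mathcal C_n .
$$
Fix $K_0\ge4C_1/\kappa$. The control above shows that $\EE|V(\Phi)|\ge4\eps$. We also have $|V(\Phi)|\le C\eps$ and $V(0)=0$. For each fixed path $x$, Hoeffding's inequality shows that $\Phi(x)\ne0$ with probability at most $e^{-cM}$.

Take an algorithm with $N$ evaluations and mean error at most $\eps$. Run it on $0$ and on $\Phi$ with the same seed. The paths chosen in the first run are independent of $\Phi$, so the two runs differ with probability at most $Ne^{-cM}$. When they agree, their errors add up to at least $|V(\Phi)|$. Therefore
$$
2\eps\ge4\eps-C\eps Ne^{-cM}.
$$
Thus $N\ge ce^{cM}$, and (\ref{count}) gives the first assertion. The second follows on letting $n\to\infty$. $\quad\Box$

\begin{remark}
Smoothness of finite order does not make cases (B) and (C) polynomial. Replace $(S-\kappa)^+$ by $\gamma(S)$, where $\gamma$ is smooth, convex, and vanishes exactly on $(-\infty,\kappa]$. Take $r=(K_0\eps^{1/j})^\alpha$ and $\Phi=-c\,r^{j/\alpha}\gamma(S)$. By Lemma \ref{wave}(a), the same proof gives the lower bound $\exp(c\,\eps^{-\alpha/j})$ for costs whose Fr\'echet derivatives of orders $1,\dots,j$ are bounded by $1$. Here $c$ and $K_0$ depend on $j$.
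\end{remark}

\section{Sufficient evaluations for drift control}

\begin{theorem}\label{upAB}
Let Assumption \ref{a2} hold and let $\sigma=\sigma(x)$. Then $\log N(\eps)\le C/\eps$ for small $\eps$. In case (A), $\log N(\eps)\le C\log^2(1/\eps)/\log\log(1/\eps)$.
\end{theorem}

Let $g(\omega,\Phi)$ be a real quantity depending on $\Phi$ and on a parameter $\omega$. We say that $g$ has \emph{price} $a>0$ if the following holds. For every $\eta>0$ there is an algorithm, measurable in $\omega$, which estimates $g$ with root mean square error at most $\eta$ and uses at most $(a/\eta)^4$ evaluations, for all $\omega$ and all $\Phi$ under consideration. For $\eta>a$ it uses none. A quantity which is bounded by $a$ and computable with one evaluation has price $a$.

\begin{lemma}\label{price}
(a) Suppose that $g_i$ has price $a_i$, and that $F(\omega,\cdot)$ is a known function, $L$-Lipschitz for the Euclidean norm. Then $F(\omega,g_1,\dots,g_M)$ has price $L\sum_ia_i$.

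(b) If $g$ has price $a$ and $\Pi$ is a known probability kernel, then $\int g(\omega',\Phi)\Pi(\omega,d\omega')$ has price $8a$.
\end{lemma}

\noindent\textbf{Proof}: (a) Put $a=\sum_ia_i$, and estimate $g_i$ with error $(\eta/L)\sqrt{a_i/a}$. The total error is at most $\eta$. The number of evaluations is at most $(L/\eta)^4a^2\sum_ia_i^2\le(La/\eta)^4$.

(b) Let $\hat g_j$ be the estimator with error $2^j\eta$, and let $j_*\ge0$ be the first index with $2^{j_*}\eta>a$. With $\omega'$ drawn from $\Pi(\omega,\cdot)$,
$$
E\hat g_0=E\hat g_{j_*}+\sum_{j<j_*}E(\hat g_j-\hat g_{j+1}).
$$
The first term on the right does not depend on $\Phi$. Estimate the $j$th difference by $8^j$ independent samples, each using one $\omega'$ for both estimators. The bias is at most $\eta$, and the variance is at most $\sum_j9\cdot4^j\eta^2/8^j\le18\eta^2$. So the error is at most $5\eta$. The number of evaluations is at most $\sum_j2\cdot8^j(a/2^j\eta)^4\le4(a/\eta)^4\le(8a/5\eta)^4$. $\quad\Box$

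\medskip
Let $K$ be the convex hull of $U$. By Assumption \ref{a2}, the system and the cost are defined for $K$-valued controls.

\begin{lemma}\label{parts}
Under the hypotheses of Theorem \ref{upAB}, let $u,u'$ be $K$-valued controls with $\sup_t|\int_0^t(u-u')ds|\le h$, where $h$ is a constant. Then $|J(u;\Phi)-J(u';\Phi)|\le Ch$ for all $\Phi\in\mathcal C_\infty$.
\end{lemma}

\noindent\textbf{Proof}: Let $X,X'$ be the two states and $I(t)=\int_0^t(u-u')ds$. For $g\in C_b^2$,
$$
\int_0^tg(X)\,dI=g(X(t))I(t)-\int_0^tI\,dg(X).
$$
By It\^o's formula and Doob's inequality, the supremum of this process has $L^2$ norm at most $Ch$. Apply this to the entries of $b_1$ in
$$
X-X'=\int b_1(X)dI+\int[b(X,u')-b(X',u')]ds+\int[\sigma(X)-\sigma(X')]dW .
$$
Gronwall's lemma gives $E\sup_t|X-X'|^2\le Ch^2$. The same integration by parts with $f_1$ handles the running cost. $\quad\Box$

\medskip
For a polytope, the next lemma follows from sum-up rounding \cite{SBD}. For a curved boundary no fixed finite set of values suffices. We use a net adapted to the Hilbert geometry of $K$; see \cite{AM} for such nets.

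\begin{lemma}\label{code}
Let $K\subset\R^l$ be compact and convex. There is a constant $C$ such that, for every $n$, there is a Borel map $(w_1,\dots,w_n)\mapsto(\hat w_1,\dots,\hat w_n)$ of $K^n$ into itself with these properties:
\begin{itemize}
\item[(a)] $\hat w_i$ depends only on $w_1,\dots,w_{i-1}$;
\item[(b)] $|\sum_{r\le i}(w_r-\hat w_r)|\le C$ for every $i$;
\item[(c)] the range of the map has at most $C^n$ elements.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof}: The case of a single point is trivial. Working in the affine hull, we may assume that $K$ has nonempty interior $K^\circ$. Let $\mathcal A$ be the cone of affine functions which are nonnegative on $K$. A point $p$ lies in $K^\circ$ exactly when $\ell(p)>0$ for all nonzero $\ell\in\mathcal A$. Call $p,p'\in K^\circ$ \emph{close} if $\ell(p)/2\le\ell(p')\le2\ell(p)$ for all $\ell\in\mathcal A$. Let $\mathcal N\subset K^\circ$ be a maximal set in which no two distinct points are close. It is countable, and we enumerate it.

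Fix $z_0\in\mathcal N$. Let $\hat w_i$ be the first point of $\mathcal N$ which is close to $z_{i-1}$, and put
$$
z_i=z_{i-1}+\tfrac14(w_i-\hat w_i).
$$
For $\ell\in\mathcal A$ we have $\ell(z_i)\ge\ell(z_{i-1})-\ell(\hat w_i)/4\ge\ell(z_{i-1})/2$. Hence $z_i$ stays in $K^\circ$, which proves (a) and (b). Moreover $\ell(\hat w_{i+1})\ge\ell(\hat w_i)/8$.

For $p,p'\in\mathcal N$, write $p\to p'$ if $\ell(p')\ge\ell(p)/8$ for all $\ell\in\mathcal A$. Define
$$
B_p=\{\ell\in\mathcal A:\ell(p)\le1\},\qquad\rho(p,p')=\max_{\ell\in B_p}\ell(p')\ge1 .
$$
The set $B_p$ is a convex body of dimension $l+1$. Its volume is bounded below, since it contains every affine function with values in $[0,1]$ on $K$.

Suppose that $p\to p'$, and let $\ell_0$ attain $\rho=\rho(p,p')$. Then $B_{p'}\subset8B_p$. The translates $B_{p'}+j\ell_0/\rho$, $0\le j\le\lfloor\rho\rfloor$, lie in $9B_p$. Evaluation at $p'$ shows that their interiors are disjoint. Hence $\rho\operatorname{vol}B_{p'}\le9^{l+1}\operatorname{vol}B_p$. Multiplying these inequalities, we find that every output sequence satisfies
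\begin{equation}\label{amort}
\prod_{i<n}\rho(\hat w_i,\hat w_{i+1})\le C^n .
\end{equation}

Next use the norm $\|z\|_p=\max_{\ell\in B_p}|\ell(p+z)-\ell(p)|$ on $\R^l$. The points $p'$ with $p\to p'$ and $\rho(p,p')\le R$ lie in the ball of radius $R$ about $p$. Two of them at distance at most $1/8$ would be close. So there are at most $(16R+1)^l$ of them, and
$$
\sum_{p':\,p\to p'}\rho(p,p')^{-l-1}\le C .
$$
Thus the sum of $\prod_i\rho(\hat w_i,\hat w_{i+1})^{-l-1}$ over all output sequences is at most $C^n$. By (\ref{amort}) each term is at least $C^{-n}$. This proves (c). $\quad\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{upAB}}. It suffices to obtain error $C\eps$. Put $n=\lceil1/\eps\rceil$, $h=1/n$ and $t_i=ih$. Use one evaluation to subtract from $\Phi$ its value at the constant path $x_0$. Then truncate $\Phi$ at $\pm n$. This changes $V$ by at most $C/n$, so we may assume that $|\Phi|\le n$.

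For $v\in K$, let $E_i^v$ denote the expectation obtained by keeping a given path on $[0,t_i]$, continuing it with $v$ on $[t_i,t_{i+1}]$, and using $u_0$ afterwards. Put $E_i=E_i^{u_0}$, and let $E_n$ be the identity. Let $c_i^v$ be the expected running cost on this step. The kernels $E_i^v$ and the functions $c_i^v$ are known.

A step control with finitely many values in $K$ can be replaced by a $U$-valued control with the same integral on each step, by Carath\'eodory's theorem. By Lemma \ref{parts}, its cost is therefore at least $V(\Phi)-Ch$.

\emph{The first bound.} Apply Lemma \ref{code} to the averages of an arbitrary control over the $n$ steps. This gives an adapted step control whose sequence of values lies in a fixed set $\mathcal S$ with $|\mathcal S|\le C^n$. By Lemma \ref{parts}, the optimal value over such step controls is within $Ch$ of $V(\Phi)$.

This value is $V_\emptyset$, where $V_\pi=\Phi$ for $\pi\in\mathcal S$, and
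$$
V_\pi=\min_v\{c_i^v+E_i^vV_{\pi v}\}
$$
for an initial segment $\pi$ of length $i<n$. The minimum is over those $v$ for which $\pi v$ is an initial segment of an element of $\mathcal S$. By Lemma \ref{price} and induction, $V_\emptyset$ has price $8^n|\mathcal S|\,n\le C^n$. This proves the first bound.

\emph{Case (A).} Let $K_h$ be an $h$-net of $K$ with at most $Cn^l$ points. Delay the step averages of a control by one step, and round them to $K_h$. By Lemma \ref{parts}, $V(\Phi)$ is within $Ch$ of $V_0$, where $V_n=\Phi$ and
$$
V_i=E_iV_{i+1}+H_i(V_{i+1}),\qquad H_i(F)=\min_{v\in K_h}\{c_i^v+E_i^vF-E_iF\}.
$$
We solve this recursion by Picard iteration, as in \cite{BDe}. Put
$$
F^*=\Phi+\sum_{i<n}H_i(V_{i+1}),\qquad F^0=\Phi,\qquad F^{j+1}=\Phi+\sum_{i<n}H_i(F^j).
$$
Then $V_0=E_0F^*$. The difference $E_{i+1}F^*-V_{i+1}$ depends only on the path up to $t_i$, so $H_i(F^*)=H_i(V_{i+1})$. Hence
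$$
F^{j+1}-F^*=\sum_{i<n}D_i^j,\qquad D_i^j=H_i(F^j)-H_i(F^*).
$$
Let $\|\cdot\|$ be the $L^2$ norm under $E_0$, and put $M_i=(E_{i+1}-E_i)(F^{j+1}-F^*)$. Estimate (\ref{gir}) also holds for constant controls in $K$, by taking convex combinations of $\vartheta$. Applied to $M_i$ on one step, it gives
$$
\|D_i^{j+1}\|^2\le Ch\|M_i\|^2 .
$$
Let $\beta>0$. Since $D_r^j$ depends only on the path up to $t_r$, orthogonality and the Cauchy--Schwarz inequality give
$$
\sum_{i\ge p}\|M_i\|^2\le\Big\|\sum_{r>p}D_r^j\Big\|^2\le\frac2{\beta h}e^{-\beta t_p/2}\sum_{r>p}e^{\beta t_r/2}\|D_r^j\|^2 .
$$
Multiply by the weights $\omega_0=1$, $\omega_p=e^{\beta t_p}-e^{\beta t_{p-1}}$, and sum over $p$. Since $\sum_{p<r}\omega_pe^{-\beta t_p/2}\le2e^{\beta t_r/2}$, we obtain
$$
\sum_ie^{\beta t_i}\|D_i^{j+1}\|^2\le\frac C\beta\sum_ie^{\beta t_i}\|D_i^j\|^2 .
$$
Iterate $k$ times with $\beta=k$, and use $|D_i^0|\le Cn$. This gives $\|F^{k+1}-F^*\|^2\le Cn^4(C/k)^k$, which is at most $\eps^2$ for some $k\le C\log n/\log\log n$.

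The functional $F^0$ has price $n$. By Lemma \ref{price}, each iteration multiplies the price by at most $n^C$. Thus $E_0F^{k+1}$ has price $n^{Ck}$, and $\log N(C\eps)\le Ck\log n$. $\quad\Box$

\section{Near optimal value for the general case}

The last bound is a quantization argument, made uniform over the controls. For the uncontrolled case see \cite{CDMR}.

\begin{theorem}\label{upC}
Under Assumption \ref{a1} alone, for small $\eps$ and all $n\ge1$,
$$
\log N(\eps)\le\frac C{\eps^2},\qquad\log N_n(\eps)\le C\,n\log\Big(1+\frac1{n\eps^2}\Big).
$$
Both bounds are achieved by deterministic algorithms.
\end{theorem}

\noindent\textbf{Proof}: Again error $C\eps$ suffices. Divide $[0,1]$ into $M=\lceil\eps^{-2}\rceil$ equal blocks. Let $L_i$ be the least integer $L\ge1$ such that, on each of the $L$ equal parts of block $i$, the state stays within $\eps$ of its value at the left end of that part.

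The coefficients are bounded, so the exponential martingale inequality gives
$$
P(L_i>L\,|\,\mathcal F_{(i-1)/M})\le CLe^{-cL}
$$
under every control. Hence $E\exp(c\sum_iL_i)\le C^M$. For a suitable integer $\nu\le CM$, the event $\{\sum_iL_i\le\nu\}$ has probability at least $1-e^{-M}$.

On this event, round the state at the subdivision points to $x_0+\eps\mathbb Z^m$ and interpolate linearly. The resulting path is within $C\eps$ of $X$. There are at most $2^\nu$ subdivisions, and each coordinate moves by at most two lattice units on each part. So the rounded path belongs to a fixed set $\mathcal S$ of at most $C^\nu$ paths. Include the constant path in $\mathcal S$. Then
$$
\sup_uE\operatorname{dist}(X,\mathcal S)\le C\eps+Ce^{-M/2}\le C\eps .
$$
Evaluate $\Phi$ on $\mathcal S$, and return $V(\tilde\Phi)$, where $\tilde\Phi(x)=\min_{z\in\mathcal S}\{\Phi(z)+\|x-z\|_\infty\}$. Since $0\le\tilde\Phi-\Phi\le2\operatorname{dist}(\cdot,\mathcal S)$, the error is at most $C\eps$. This proves the first bound, and the second for $n\ge\eps^{-2}$.

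For $n<\eps^{-2}$, record only the rounded state at the last subdivision point not later than each time $i/n$. In each coordinate, the increments of this record form a vector of $\mathbb Z^n$ with $\ell^1$ norm at most $2\nu$. The number of records is therefore at most
$$
\Big[2^n\binom{n+2\nu}n\Big]^m\le\Big[2e\Big(1+\frac{2\nu}n\Big)\Big]^{mn}.
$$
Evaluate $\Psi$ at these records and argue as before. $\quad\Box$

\medskip
Theorems \ref{lowA}, \ref{lowBC}, \ref{upAB} and \ref{upC} together prove Theorem \ref{main}. In cases (A) and (B) we have not determined the full joint dependence of $N_n(\eps)$ on $n$ and $\eps$.

\end{document}
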